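\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PSO}{\mathrm{PSO}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Polynomial Stein operators for diffusions with generic polynomial drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\LL=\Delta+b\cdot\nabla$ on $\R^n$, $n\ge2$, where the drift $b$ is a polynomial of degree at least two. We prove that if the top degree coefficients of $b$ are algebraically independent over $\Q$, then $\LL$ generates a maximal right ideal of the $n$th Weyl algebra, whatever the lower order terms. The polynomial Stein operators of a stationary law are then exactly the products $\LL T$, where $T$ is a differential operator with polynomial coefficients. We obtain the same description of the Stein operators, without the maximality, for almost every perturbation of degree at most two of any confining polynomial drift of degree at least three. For almost every such perturbation, no coordinate marginal has a non-zero polynomial Stein operator. For the confining drifts covered by either result, the stationary density is not holonomic, and it determines $\LL$ up to a constant factor among all diffusion generators with polynomial coefficients.
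\end{abstract}

\section{Introduction}

Two definitions fix the setting. The first is the multivariate form of a definition of Azmoodeh, Gasbarra and Gaunt \cite{AGG}. For $\KK=\R$ or $\CC$, the Weyl algebra $A_n(\KK)$ is the ring of differential operators with coefficients in $\KK[x]=\KK[x_1,\dots,x_n]$.

\begin{mydef}
Let $X$ be a random vector in $\R^n$. An operator $S\in A_n(\R)$ is a \textbf{polynomial Stein operator} for $X$ if $\E[Sf(X)]=0$ for all $f\in C_c^\infty(\R^n)$. These operators form a proper right ideal $\PSO(X)$ of $A_n(\R)$.
\end{mydef}

\begin{mydef}[\textbf{Generic and confining drifts}]
Let $b\in\KK[x]^n$ have degree $d$. Its homogeneous part $B$ of degree $d$ is its \textbf{leading part}, and we put
\[
\LL=\LL_b=\Delta+b\cdot\nabla .
\]
\begin{itemize}
\item[(a)] $B$ is \textbf{generic} if its $\nu=n\binom{n+d-1}{d}$ coefficients are algebraically independent over $\Q$.
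\item[(b)] A real drift $b$ is \textbf{confining} if $x\cdot B(x)<0$ for all real $x\ne0$. This forces $d$ to be odd.
\item[(c)] $X$ is \textbf{stationary} for a real drift $b$ if $\LL_b\in\PSO(X)$.
\end{itemize}
\end{mydef}

\begin{rem}[\textbf{Note on stationary laws and test functions}]\label{rem:basic}
The operator $\LL$ is the generator of $dX_t=b(X_t)\,dt+\sqrt2\,dW_t$. A confining drift has exactly one stationary law. This law has a positive density, and $\E\exp(\delta|X|^{d+1})<\infty$ for some $\delta>0$ \cite[Chapters 2--4]{BKRS}. The density is real analytic by elliptic regularity. By a cut-off argument, its Stein identities also hold for polynomial test functions. Lebesgue-almost every $B$ is generic.
\end{rem}

Stein's method \cite{Stein} compares a law with a target through a Stein operator of the target. There are infinitely many such operators, yet very few are ever used. Azmoodeh, Gasbarra and Gaunt asked why this is so, and whether the whole class $\PSO(X)$ can be described. For a standard Gaussian variable they answered both questions by showing that the class is the maximal right ideal $(\partial-x)A_1(\R)$ \cite[Theorem 3.1]{AGG}. Their theory is univariate, and it concerns targets with holonomic densities or characteristic functions.

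In several dimensions, a main source of Stein operators is the generator approach of Barbour \cite{Barbour} and G\"otze \cite{Gotze}; see \cite{GDVM} for general diffusions. It applies to non-reversible diffusions, for which there is usually no formula for the stationary density. This raises three questions. Does the generator approach miss any polynomial Stein operators (Q1)? Does a single coordinate of $X$ have a univariate operator of its own (Q2)? And, since the generator characterises the law, does the law characterise the generator (Q3)? We address them for $n\ge2$.

For (Q1), our main result is Theorem \ref{thm:main}. If $d\ge2$ and $B$ is generic, then $\LL A_n(\R)$ is a maximal right ideal, and so every stationary $X$ satisfies
\begin{equation}\label{eq:main}
\PSO(X)=\LL A_n(\R).
\end{equation}
In other words, every polynomial Stein identity for $X$ comes from $\E[\LL g(X)]=0$ by a substitution $g=Tf$. Leading parts that arise in modelling, such as $-|x|^2x$, are rarely generic, so we also treat an arbitrary confining drift of degree at least three. Theorem \ref{thm:pert} shows that \eqref{eq:main} holds after almost every perturbation of degree at most two. It also answers (Q2) for almost all of these perturbations: $\PSO(X_i)=\{0\}$ for every $i$.

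For a confining drift, \eqref{eq:main} says that the density satisfies no linear differential equation with polynomial coefficients, apart from the consequences of the Fokker--Planck equation. In particular, it is not holonomic. Earlier indications of this lack of closed forms are the non-integrability of the weak noise Hamiltonian studied by Graham and T\'el \cite{GT}, and the polynomial drifts of Lee and Trutnau \cite[Proposition 3.10]{LT}, which have no invariant density equal to the exponential of a polynomial.

For (Q3), Corollary \ref{cor:char} shows that, for a confining drift satisfying \eqref{eq:main}, the density on any open ball determines $\LL$ up to a factor. The competing generators may have polynomial drifts and polynomial diffusion matrices of any degree. Some restriction on them is needed, because general drifts are not identifiable from the stationary law \cite{LiuLiu}. The positive results that we know of assume a gradient structure \cite{LiuLiu} or a sparsity pattern \cite{Dettling,SD1,SD2}.

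Theorem \ref{thm:main} also gives a family of simple non-holonomic modules over the Weyl algebra. The first such modules are due to Stafford \cite{Stafford}. Bernstein and Lunts \cite{BL,Lunts} showed that a generic operator of total degree at least four generates a maximal one-sided ideal, and Coutinho \cite{Coutinho} constructed examples from first order operators. Their results do not cover $\LL$, which has order two and a very special symbol.

We take from \cite{BL} the strategy of classifying the involutive subvarieties of a characteristic hypersurface by linearising at singular points; Pereira \cite{Pereira} carried out such a classification for generic foliations. Our hypersurface is the zero set of the Freidlin--Wentzell Hamiltonian $\xi\cdot\xi+B(x)\cdot\xi$. It always contains the involutive variety $\{\xi=0\}$. We use a vanishing theorem to force every other homogeneous candidate to meet this one away from the origin. We then show that the other Lagrangian branches at a suitable meeting point are Zariski dense. Finally, a growth argument excludes modules supported on $\{\xi=0\}$.

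\begin{rem}[\textbf{Note on the assumptions}]
For a confining drift, \eqref{eq:main} fails if $n=1$, if $d=1$, or if $b$ is a gradient. In each case the density is $e^{-V}$ with $V$ polynomial, so the first order operators $\partial_i-\partial_iV$ belong to $\PSO(X)$. Thus some genericity is needed. Our theorems do not decide \eqref{eq:main} for a given drift with rational coefficients.
\end{rem}

\section{Auxiliary background}

\subsection{Weights on the Weyl algebra}

For rational $s\ge0$, give $x^\alpha\partial^\beta$ the weight $|\alpha|+s|\beta|$. The symbol $\sigma_s(P)\in\CC[x,\xi]$ is the part of $P$ of highest weight, with $\partial$ replaced by $\xi$. Symbols are multiplicative. This remains true for operators with rational coefficients, the degree of a quotient being the difference of the degrees. For a left ideal $I$ of $A_n(\CC)$, let $\gr_sI$ be the ideal spanned by the symbols of its elements, and let $\Ch_s(I)\subset\CC^{2n}$ be its zero set.

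An ideal is \emph{involutive} if it is closed under the bracket
\[
\{f,g\}=\nabla_\xi f\cdot\nabla_xg-\nabla_xf\cdot\nabla_\xi g,
\]
and a variety is involutive if its ideal is. A non-empty involutive variety has dimension at least $n$, and it is Lagrangian if it has dimension $n$. In a polynomial or power series ring, a minimal prime $\mathfrak P$ of a radical involutive ideal is involutive. Indeed, if $r\notin\mathfrak P$ lies in all the other minimal primes and $f,g\in\mathfrak P$, then $r^2\{f,g\}\equiv\{rf,rg\}\equiv0$ modulo $\mathfrak P$.

\begin{thm}[\textbf{Gabber}]\label{thm:gabber}
The irreducible components of $\Ch_s(I)$ are involutive, and they are invariant under $(x,\xi)\mapsto(tx,t^s\xi)$, $t>0$.
\end{thm}

The invariance is clear, and the weighted form of involutivity follows from \cite[Theorem II]{Gabber} as follows. Rescale the weights to integers $k,l$. Form the Rees module of $A_n(\CC)/I$ with parameter $t$. It is finitely generated over the algebra generated by $t^kx_i$, $t^l\partial_i$ and $\hbar=t^{k+l}$. It has no $\hbar$-torsion, and its reduction modulo $\hbar$ has support $\Ch_s(I)$. Gabber's theorem says that such a support is involutive.

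We also use two standard facts.

\begin{thm}\label{thm:standard}
\begin{itemize}
\item[(a)] An $A_n(\CC)$-module that is finitely generated over $\CC[x]$ is projective over $\CC[x]$ \cite[Theorem 1.4.10]{HTT}.
\item[(b)] {\rm(Kawamata--Viehweg)} If $L$ is a nef and big line bundle on a smooth complex projective variety of dimension $m$, then $H^i(L^{-1})=0$ for $i<m$ \cite[Theorem 4.3.1]{Laz}.
\end{itemize}
\end{thm}

\subsection{Algebraic independence of power series}

Here $z$ is a finite tuple of variables. Series $F_1,\dots,F_m\in K[[z]]$ are algebraically independent over $K(z)$ exactly when every finite family of the series $z^\alpha F^\beta$ is linearly independent over $K$. For each family, this means that some minor formed from the Taylor coefficients is non-zero. The property is therefore unchanged when the field $K$ is enlarged, and we have the following lemma.

\begin{lem}[\textbf{Specialisation}]\label{lem:spec}
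Let $R$ be a subring of a field $K$, and let $F_1,\dots,F_m\in R[[z]]$. If a homomorphism from $R$ to a field $K'$ sends them to series that are algebraically independent over $K'(z)$, then they are algebraically independent over $K(z)$.
\end{lem}

The next lemma is a version of Eisenstein's classical theorem on the denominators of algebraic series. A \emph{pole} of a series, with respect to a parameter, is a pole of one of its Taylor coefficients.

\begin{lem}\label{lem:eis}
Let $\mu_1,\dots,\mu_m$ be algebraically independent over $\Q$. Suppose that, for each $i$, the series $F_i\in\Q(\mu_1,\dots,\mu_i)[[z]]$ has infinitely many poles $\mu_i=c\in\Q(\mu_1,\dots,\mu_{i-1})$. Then $F_1,\dots,F_m$ are algebraically independent over $\Q(\mu_1,\dots,\mu_m)(z)$.
\end{lem}

\begin{proof}
Suppose that $f=F_i$ is the first series to depend algebraically on its predecessors. Put $k=\Q(\mu_1,\dots,\mu_{i-1})$ and $\mu=\mu_i$. Then $P(f)=0$ for a non-zero polynomial $P$ over $k[\mu][[z]]$. Take $P$ of least degree, so that $P'(f)\ne0$. Let $g$ be the lowest homogeneous part of $P'(f)$, of degree $e$, and write $f=\sum f_j$ in homogeneous parts. For $j>e$, Taylor's formula shows that $-gf_j$ is the part of degree $j+e$ of $P(f_0+\dots+f_{j-1})$.

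Discard the finitely many $c$ that are poles of $f_0,\dots,f_e$ or at which $g$ vanishes identically. For any other $c$, Gauss's lemma and induction show that no $f_j$ has a pole at $c$. This is a contradiction.
\end{proof}

\section{Algebraic structure of $\PSO(X)$}

\subsection{Drifts with a generic leading part}

\begin{thm}\label{thm:main}
Let $n,d\ge2$, and let $b\in\KK[x]^n$ have degree $d$ and a generic leading part. The lower order terms are arbitrary.
\begin{itemize}
\item[(a)] The right ideal $\LL A_n(\KK)$ is maximal. The quotient $A_n(\KK)/\LL A_n(\KK)$ is a simple module of Bernstein dimension $2n-1$, and so it is not holonomic.
\item[(b)] If $b$ is real and $X$ is stationary for $b$, then $\PSO(X)=\LL A_n(\R)$. The operators $\LL x^\alpha\partial^\beta$ form a basis of $\PSO(X)$ over $\R$.
\end{itemize}
\end{thm}

\begin{rem}
The numbers $e^{-\sqrt p}$, $p$ prime, are algebraically independent by the Lindemann--Weierstrass theorem. Adding distinct numbers of this form, with $p$ large, to all $\nu$ coefficients of $-(x_1^3,\dots,x_n^3)$ gives an explicit leading part that is generic and confining.
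\end{rem}

We first collect the consequences of genericity that the proof needs. We write $B'$ for the Jacobian matrix of $B$. The dot product is bilinear, also over $\CC$.

\begin{lem}\label{lem:gen}
Let $n,d\ge2$ and let $B$ be generic.
\begin{itemize}
\item[(a)] $B(x)\ne0$ for $x\in\CC^n\setminus\{0\}$.
\item[(b)] If $\Omega$ is a complex antisymmetric matrix and $M=1+\Omega$, then $y\mapsto B(My)$ is not a gradient.
\item[(c)] Every closed algebraic cone $\Gamma\ne\{0\}$ in $\CC^n$ that is invariant under the flow of $B$ contains a point $v\ne0$ with $B(v)=v$.
\item[(d)] For any such $v$, there are linear coordinates in which
\begin{equation}\label{eq:normal}
v=e_1,\qquad B(e_1)=e_1,\qquad B'(e_1)=\mathrm{diag}(d,\mu_2,\dots,\mu_n),
\end{equation}
and the following holds. Write the form $\xi\cdot\xi$ in the dual coordinates as $\xi\cdot a\xi$, with $a$ symmetric. Then the $\mu_j$, the $a_{ij}$ with $i\le j$, and the coefficients of $B$ not appearing in \eqref{eq:normal} are algebraically independent over $\Q$.
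\item[(e)] We have $\dv(pB)\ne0$ for every non-zero homogeneous polynomial $p$. A non-zero homogeneous rational function $r$ with $B\cdot\nabla r=0$ has degree zero.
\end{itemize}
\end{lem}

\begin{proof}
(a) The resultant of $B_1,\dots,B_n$ is non-zero.

(b) Fix $M$, of rank $r$. Since $M+M^\top=2$, we have $r\ge n/2$. As $B$ varies, $B\circ M$ runs through all homogeneous maps of degree $d$ from $\CC^n/\ker M$ to $\CC^n$. The gradients among them are those of the forms of degree $d+1$ on $\CC^n/\ker M$. Being a gradient therefore imposes
\[
n\binom{r+d-1}{d}-\binom{r+d}{d+1}=\binom{r+d-1}{d}\Big(n-1-\frac{r-1}{d+1}\Big)
\]
independent linear conditions on $B$.

If $r\ge2$, the first factor is at least $3r/2\ge3n/4$, and the second is at least $2(n-1)/3$. Equality in both would require $r=n/2$ and $r=n$. So the product exceeds $n(n-1)/2$, the dimension of the space of matrices $\Omega$. If $r=1$, then $n=2$, there are only two possible $\Omega$, and there is one condition. In all cases the exceptional $B$ lie in a proper subvariety defined over $\Q$.

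(c) We use Bott's vanishing argument \cite{Bott}. Take $\Gamma$ minimal. Its components and its singular locus are invariant cones, so $\Gamma$ is irreducible and smooth away from $0$. If $B(x)$ is parallel to $x$ at some $x\in\Gamma\setminus\{0\}$, then by (a) a multiple of $x$ will do.

Otherwise $\mathbb P\Gamma$ has dimension $m\ge1$, and $B$ spans a line subbundle of its tangent bundle. Let $\pi:\Gamma\setminus\{0\}\to\mathbb P\Gamma$ be the projection, and put $\vartheta=\partial\log|x|^2$. By homogeneity, $\pi_*B\mapsto\vartheta(B)$ is a well-defined linear functional on this subbundle. Extend it to a smooth $(1,0)$-form $\tau$ on $\mathbb P\Gamma$. The form $\vartheta-\pi^*\tau$ vanishes on the holomorphic field $B$. Hence the contraction of $B$ with
\[
\bar\partial(\vartheta-\pi^*\tau)=\pi^*(\omega-\bar\partial\tau)
\]
is zero, where $\omega$ is a non-zero multiple of the Fubini--Study form. It follows that $(\omega-\bar\partial\tau)^m=0$. Stokes' theorem then gives $\int\omega^m=0$, which is false.

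(d) The pairs $(B,v)$ with $v\ne0$ and $B(v)=v$ form an affine bundle over $\CC^n\setminus\{0\}$. This is an irreducible variety of dimension $\nu$, defined over $\Q$, so our pair is a generic point of it. Thus $v$ is algebraic over $\Q(B)$. Moreover, $B'(v)$ has distinct eigenvalues, as this holds for a general $x_1^{d-1}(x_1,\mu_2x_2,\dots,\mu_nx_n)$ at $e_1$. By Euler's identity, $B'(v)v=dv$.

Complete $v$ to an eigenbasis that is algebraic over $\Q(B)$. Multiply the other $n-1$ vectors by new independent transcendentals, and let $g$ be the resulting matrix. Then $\Q(B,g)$ has transcendence degree $\nu+n-1$. In the new coordinates the data are $a=g^{-1}g^{-\top}$ and $g^{-1}B\circ g$. Together with $g$ they determine $B$, and $g$ lies in the variety $\{gag^\top=1\}$ of dimension $n(n-1)/2$. So the new data have transcendence degree at least
\[
\nu+n-1-\tfrac12n(n-1)=\tfrac12n(n+1)+(n-1)+(\nu-n^2).
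\]
This is the number of quantities listed in (d).

(e) Apply (c) to $\CC^n$ and use the coordinates of (d). Suppose that $B\cdot\nabla p=cp$, with $c$ a polynomial. Choose a monomial of $p$ whose exponent $l=(l_2,\dots,l_n)$ in $x_2,\dots,x_n$ has least total degree. Comparing the terms of lowest degree in these variables gives
\begin{equation}\label{eq:cofactor}
c(v)=\deg p+\sum_{j\ge2}l_j(\mu_j-1).
\end{equation}
If $c=-\dv B$, then $c(v)=-d-\sum\mu_j$. This forces $l_j=-1$, which is impossible. If $r=p_1/p_2$ in lowest terms and $B\cdot\nabla r=0$, then $B\cdot\nabla p_i=cp_i$ with the same polynomial $c$. Since $1,\mu_2,\dots,\mu_n$ are linearly independent over $\Q$, \eqref{eq:cofactor} gives $\deg p_1=\deg p_2$.
\end{proof}

\subsection{Involutive subvarieties of the characteristic hypersurface}

The following proposition is the geometric core of Theorem \ref{thm:main}.

\begin{prop}\label{prop:geo}
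Let $n,d\ge2$, let $B$ be generic, and put $H=\xi\cdot\xi+B(x)\cdot\xi$. Let $Z\subset\{H=0\}$ be a non-empty irreducible involutive variety that is invariant under $(x,\xi)\mapsto(tx,t^d\xi)$. Then either $Z=\{\xi=0\}$ or $\dim Z=2n-1$.
\end{prop}

\begin{proof}
\emph{Step 1: $Z$ meets $\{\xi=0\}$ away from the origin.} Suppose not, and put $\eta=\xi+B(x)$. By Lemma \ref{lem:gen}(a), the map $(x,\xi)\mapsto(\xi,\eta)$ is finite. It sends $Z$ onto a closed cone of dimension at least $n$. Take a resolution of the projectivisation of this cone, and let $L$ be the pull-back of $\mathcal O(1)$, which is nef and big. The sections $\xi_1,\dots,\xi_n$ of $L$ have no common zero. So the Koszul complex $\mathcal K_j=\bigwedge^j\CC^n\otimes L^{2-j}$, whose differential is contraction with $\xi$, is exact.

Let $\mathcal N_j$ be the kernel of $\mathcal K_j\to\mathcal K_{j-1}$. For $2\le j\le n-1$, Theorem \ref{thm:standard}(b) gives $H^{j-1}(\mathcal K_{j+1})=0$, so $H^{j-1}(\mathcal N_j)$ embeds in $H^j(\mathcal N_{j+1})$. As $\mathcal N_n=0$, we get $H^1(\mathcal N_2)=0$. Hence $H^0(\mathcal K_2)=\bigwedge^2\CC^n$ maps onto $H^0(\mathcal N_1)$. The equation $H=0$ says that $\eta\in H^0(\mathcal N_1)$. Therefore $\eta=\Omega\xi$ on $Z$, for a constant antisymmetric matrix $\Omega$.

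With $M=1+\Omega$, the components $f_i$ of $B(x)+M^\top\xi$ vanish on $Z$. If a polynomial $g(x)$ vanishes on $Z$, then so does $\{f_i,g\}=(Me_i)\cdot\nabla g$. Since $0\in Z$, iterating shows that $g$ vanishes on the image of $M$. Apply this to
\[
g=\{f_i,f_j\}=(B'(x)M)_{ji}-(B'(x)M)_{ij}.
\]
It follows that $y\mapsto B(My)$ has a symmetric Jacobian, contrary to Lemma \ref{lem:gen}(b).

\medskip
\emph{Step 2: linearisation.} The derivation $\{H,\cdot\}$ is tangent to $Z$ and to $\{\xi=0\}$, and on the latter it equals $B\cdot\nabla$. By Step 1 and Lemma \ref{lem:gen}(c), $Z$ contains a point $(v,0)$ with $B(v)=v\ne0$. We pass to the coordinates of Lemma \ref{lem:gen}(d); this preserves the bracket and the scaling. Put
\[
u_j=x_j/x_1\quad(2\le j\le n),\qquad w_j=\xi_j/x_1^d\quad(1\le j\le n).
\]
Where $x_1\ne0$, the variety $Z$ is a product $\CC^*\times Z_1$, with $Z_1$ in $(u,w)$-space. Also $H=x_1^{2d}H_1$, where $H_1=w\cdot aw+B(1,u)\cdot w$. The derivation $\Xi=x_1^{1-d}\{H,\cdot\}$ preserves the ideal $(H_1)$. With $F=2aw+B(1,u)$, it is given by
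\begin{equation}\label{eq:Xi}
\Xi u_j=F_j-u_jF_1,\qquad \Xi w_j=-\sum_{k=1}^n(\partial_jB_k)(1,u)\,w_k-d\,w_jF_1 .
\end{equation}
The equation $H_1=0$ expresses $w_1$ as a series of order at least two that lies in the ideal $(w_2,\dots,w_n)$. So $\Xi$ acts on
\[
\mathcal O=\CC[[u,w]]/(H_1)=\CC[[u_2,\dots,u_n,w_2,\dots,w_n]].
\]
From now on, indices run over $\{2,\dots,n\}$. Up to terms of order two,
\[
\Xi u_j=\kappa_ju_j+2\sum_ka_{jk}w_k,\qquad \Xi w_j=\lambda_jw_j,\qquad\text{where }\kappa_j=\mu_j-1,\quad\lambda_j=-\mu_j-d .
\]
For multi-indices $l,m$, the number
\begin{equation}\label{eq:eigen}
l\cdot\kappa+m\cdot\lambda=(l-m)\cdot\kappa-(d+1)|m|
\end{equation}
determines $l-m$ and $|m|$. It equals $\kappa_j$ only for $(l,m)=(e_j,0)$, and it equals $\lambda_j$ only for $(l,m)=(0,e_j)$. So there are no resonances. Solving degree by degree, as in Poincar\'e's linearisation theorem, gives unique formal coordinates
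\[
\tilde u_j=u_j+\sum_k\frac{2a_{jk}}{\kappa_j-\lambda_k}w_k+\cdots,\qquad\tilde w_j=w_j+\cdots
\]
with $\Xi\tilde u_j=\kappa_j\tilde u_j$ and $\Xi\tilde w_j=\lambda_j\tilde w_j$. The construction divides only by non-zero elements of $\Q(\mu)$.

By \eqref{eq:eigen}, each eigenvector of $\Xi$ in $\mathcal O$ is a monomial in $\tilde u,\tilde w$ times a homogeneous polynomial in the products $\tilde u_j\tilde w_j$. A $\Xi$-stable ideal contains the eigencomponents of each of its elements. Indeed, this holds modulo each power of the maximal ideal, and ideals of $\mathcal O$ are closed.

\medskip
\emph{Step 3: $Z$ contains a coordinate Lagrangian branch.} Let $\mathfrak p\subset\mathcal O$ be a minimal prime over the ideal of $Z_1$. It corresponds to a minimal prime $\mathfrak P$ of the ideal of $Z$ in $\CC[[x_1-1,u,w]]$. That ideal is radical and involutive, so $\mathfrak P$ is involutive. Since $H\in\mathfrak P$, the ideal $\mathfrak p$ is $\Xi$-stable. Since $\{\tilde w_j,\tilde u_j\}=1$ at $(v,0)$, it cannot contain both $\tilde u_j$ and $\tilde w_j$.

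Put $J=\{j:\tilde w_j\notin\mathfrak p\}$. We claim that
\begin{equation}\label{eq:branch}
\mathfrak p\subset\mathfrak a_J:=(\tilde u_j,\ j\in J;\ \tilde w_k,\ k\notin J).
\end{equation}
It suffices to consider an eigenvector in $\mathfrak p$. If its polynomial factor is not constant, it lies in $\mathfrak a_J$, because every $\tilde u_j\tilde w_j$ does. Otherwise it is a multiple of a monomial, and one of its variables lies in $\mathfrak p$. This variable is a generator of $\mathfrak a_J$, which proves \eqref{eq:branch}.

Suppose that $J$ is empty. The ideal $(w_2,\dots,w_n)$ is $\Xi$-stable by \eqref{eq:Xi}, so it contains the eigencomponent $\tilde w_j$ of $w_j$. It therefore equals $(\tilde w_2,\dots,\tilde w_n)$, a prime of the same height. Thus $\xi$ vanishes on a formal branch of $Z$, and hence on $Z$. As $\dim Z\ge n$, we get $Z=\{\xi=0\}$.

\medskip
\emph{Step 4: the other branches are dense.} Let $J$ be non-empty, and put $z=((w_j)_{j\in J},(u_k)_{k\notin J})$. Then $\mathcal O/\mathfrak a_J=\CC[[z]]$, and in this ring
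\[
u_j=U_j(z)\quad(j\in J),\qquad w_k=W_k(z)\quad(k\notin J).
\]
We show that these $n-1$ series are algebraically independent over $\CC(z)$. By \eqref{eq:branch}, this gives $\dim Z_1\ge2n-2$ and finishes the proof.

Their coefficients are polynomials over $\Q(\mu)$ in the remaining independent quantities of Lemma \ref{lem:gen}(d). By Lemma \ref{lem:spec}, we may specialise these quantities as we wish, keeping the $\mu_j$ independent. Fix $i\in J$ and an indeterminate $\eps$. Let $a$ be diagonal, with $a_{jj}=1$ for $j\in J$ and all other entries zero. Let $B_1=x_1^d$ and
\[
B_j(1,u)=\mu_ju_j+u_j^2+\eps\,\mathbf 1_{j=i}\sum_{k\notin J}u_k^2 .
\]
Then \eqref{eq:Xi} becomes
\[
\Xi u_j=\kappa_ju_j+u_j^2+2w_j\mathbf 1_{j\in J}+O(\eps),\qquad
\Xi w_j=(\lambda_j-2u_j)w_j-2\eps u_jw_i\mathbf 1_{j\notin J}.
\]
At $\eps=0$ this is a product of planar systems. So $W_k=0$ there, and $U_j=U(w_j)$, where $U=\sum_{m\ge1}c_mw^m$ solves
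\[
(\lambda_j-2U)\,wU'=\kappa_jU+U^2+2w.
\]
Equivalently,
\[
\big(d+1-(m+1)(\mu_j+d)\big)c_m=2\cdot\mathbf 1_{m=1}+(m+1)\sum_{l=1}^{m-1}c_lc_{m-l}.
\]
At $\mu_j+d=(d+1)/(m+1)$, the coefficients $c_1,\dots,c_{m-1}$ are finite and positive, by induction. The right side is then positive, while the factor on the left vanishes. So $c_m\in\Q(\mu_j)$ has a pole there, and $U$ has infinitely many poles in $\mu_j$.

For $k\notin J$, put $G_k=(W_k/\eps)|_{\eps=0}$. The invariance of $\mathfrak a_J$ gives
\[
\Big(\sum_{j\in J}(\lambda_j-2U_j)w_j\partial_{w_j}+\sum_{l\notin J}(\kappa_lu_l+u_l^2)\partial_{u_l}\Big)G_k=(\lambda_k-2u_k)G_k-2u_kw_i ,
\]
with $U_j$ taken at $\eps=0$. No monomial in $z$ has the eigenvalue $\lambda_k$. This equation therefore has a unique solution, which lies in $\Q(\mu_i,\mu_k)[[w_i,u_k]]$. Its coefficient $g_m$ of $w_iu_k^m$ satisfies $g_0=0$ and
\[
\big((m+1)\mu_k-m-\mu_i\big)g_m=-(m+1)g_{m-1}-2\cdot\mathbf 1_{m=1}.
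\]
Hence, for $m\ge1$,
\[
g_m=\frac{(-1)^m(m+1)!}{\prod_{l=1}^m\big((l+1)\mu_k-l-\mu_i\big)},
\]
and $G_k$ has infinitely many poles in $\mu_k$.

Now apply Lemma \ref{lem:eis}, listing the indices in $J$ first. The series $U_j|_{\eps=0}$ and $G_k$ are algebraically independent. By Lemma \ref{lem:spec}, so are $U_j$ and $W_k/\eps$, and hence so are the original series.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Part (b) follows from (a), because $\PSO(X)$ is a proper right ideal containing $\LL$, and $A_n(\R)$ is an integral domain. For the Bernstein filtration, the graded module of $A_n(\KK)/\LL A_n(\KK)$ is the quotient of $\KK[x,\xi]$ by one non-constant polynomial. This gives the dimension $2n-1$.

It remains to prove maximality. By extension of scalars we may take $\KK=\CC$, and by passing to formal adjoints we may work with left ideals and
\[
\LL^*=\Delta-b\cdot\nabla-\dv b.
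\]
Write $A_n=A_n(\CC)$. Suppose that $A_n\LL^*\subsetneq I\subsetneq A_n$ for a left ideal $I$. Put $N=A_n/I$, and let $e\in N$ be the class of $1$.

\medskip
\emph{Step 1: $N$ is finitely generated over $\CC[x]$.} The symbol $\sigma_d(\LL^*)=\xi\cdot\xi-B\cdot\xi$ is irreducible. Otherwise, being monic in $\xi_1$, it would have two factors of degree one in $\xi$, one of which vanishes at $\xi=0$. That factor would divide both $\xi\cdot\xi$ and $B\cdot\xi$, so $B(x)$ would always be parallel to a fixed vector.

An element of $I\setminus A_n\LL^*$ of least weight has a symbol that is not divisible by $\sigma_d(\LL^*)$. Hence $\dim\Ch_d(I)\le2n-2$. Theorem \ref{thm:gabber} and Proposition \ref{prop:geo}, applied to $-B$, give $\Ch_d(I)\subset\{\xi=0\}$.

So, for some $k$, all $\xi^\beta$ with $|\beta|=k$ belong to $\gr_dI$. By induction on the weight, every operator is congruent modulo $I$ to one of order less than $k$ and of no greater weight. Thus $N$ is finitely generated over $\CC[x]$. By Theorem \ref{thm:standard}(a), it embeds in some $\CC[x]^r$ as a $\CC[x]$-module. Define the degree of an element of $\CC(x)\otimes N\subset\CC(x)^r$ to be the largest degree of its coordinates, with $\deg0=-\infty$. We have shown that $\deg\partial^\beta e\le d|\beta|+C$. Put
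\[
\rho=\limsup_{|\beta|\to\infty}\frac{\deg\partial^\beta e}{|\beta|}.
\]
Non-zero elements of $N$ have non-negative degree. So either $\rho\ge0$, or $\partial^\beta e=0$ for all large $|\beta|$.

\medskip
\emph{Step 2: a growth criterion.} Let $s\ge0$ be rational. Suppose that $\deg\partial^\beta e\le s|\beta|+C$ for all $\beta$. Suppose also that, for some $k\ge1$ and some non-zero homogeneous polynomial $c(x)$,
\begin{equation}\label{eq:nilp}
c(x)\xi^\beta\in\gr_sI\qquad\text{for all }|\beta|=k.
\end{equation}
We claim that $\rho<s$.

By \eqref{eq:nilp}, for $|\beta|=k$ we have $\partial^\beta e=\sum_\gamma r_{\beta\gamma}\partial^\gamma e$. Here the $r_{\beta\gamma}$ are rational functions with $\deg r_{\beta\gamma}+s|\gamma|\le sk-\delta$, for some $\delta\in(0,1]$. For $m\in\mathbb Z$, put
\[
\varphi(m)=\sup_{|\beta|\ge m}\big(\deg\partial^\beta e-s|\beta|\big)\le C.
\]
Differentiate the relations above, and let $j$ count the derivatives that fall on $r_{\beta\gamma}$. Each such derivative lowers the degree by at least one, so
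\[
\varphi(m)\le\sup_{j\ge0}\big(\varphi(m-k-j)-\delta-j\big),\qquad m\ge k.
\]
By induction, $\varphi(m)\le C+\delta-\delta m/k$ for all $m$. Hence $\rho\le s-\delta/k$, as claimed. In particular, Step 1 gives $\rho<d$.

\medskip
\emph{Step 3: $\rho\ge0$ is impossible.} Suppose that $\rho\ge0$. Let $P_i\in\CC(x)[\partial_i]$ be the monic operator of least order $k_i$ that annihilates $e$. Let $s\ge0$ be the least number such that every $P_i$ has weight $sk_i$. This number is rational.

Division by the $P_i$ reduces $\partial^\beta$ to an operator of order less than $k_i$ in each $\partial_i$, without raising its weight. Hence $\deg\partial^\beta e\le s|\beta|+C$, and $\rho\le s$.

In fact $\rho=s$. This is clear if $s=0$. If $s>0$, then some $\sigma_s(P_i)$ is not a power of $\xi_i$. Write $\partial_i^m=TP_i+R_m$, with $R_m$ of order less than $k_i$. The weight of $R_m$ is at least $sm$, since otherwise $\sigma_s(P_i)$ would divide $\xi_i^m$. So some coefficient of $R_m$ has degree at least $s(m-k_i)$. The elements $e,\dots,\partial_i^{k_i-1}e$ are linearly independent over $\CC(x)$, and therefore $\deg\partial_i^me\ge sm-C'$. This proves $\rho=s$.

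Since $s=\rho<d$, we have $\sigma_s(\LL^*)=-B\cdot\xi$. Let $Z$ be a component of $\Ch_s(I)$ that projects dominantly to $x$-space. After clearing denominators, the $P_i$ lie in $I$, so each $\xi_i$ is algebraic over $\CC(x)$ on $Z$. By Theorem \ref{thm:gabber}, $Z$ is Lagrangian. Near a general point it is the graph of an algebraic map $\xi(x)$, homogeneous of degree $s$, with $\partial_i\xi_j=\partial_j\xi_i$.

The function $W=x\cdot\xi(x)$ then satisfies $\nabla W=(1+s)\xi$, and so $B\cdot\nabla W=0$. If $W\ne0$, the product of its conjugates over $\CC(x)$ is a rational first integral of $B$, homogeneous of positive degree. This contradicts Lemma \ref{lem:gen}(e). Hence $Z=\{\xi=0\}$.

All the other components of $\Ch_s(I)$ project into proper closed cones. The Nullstellensatz now gives \eqref{eq:nilp}. By Step 2, $\rho<s$, which is a contradiction.

\medskip
\emph{Step 4: conclusion.} We have $\partial^\beta e=0$ for large $|\beta|$. The submodules $\sum_{|\beta|\ge j}A_n\partial^\beta e$ thus form a finite filtration of $N$. Its successive quotients are direct sums of copies of the simple module $\CC[x]=A_n/\sum_iA_n\partial_i$. So $N$ maps onto $\CC[x]$, and the image of $e$ is a non-zero polynomial annihilated by $\LL^*$. Its top degree part $p$ satisfies $\dv(pB)=0$, contrary to Lemma \ref{lem:gen}(e). \hfill$\Box$

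\subsection{Confining drifts with an arbitrary leading part}

For confining drifts, the genericity can be moved from the leading part to the terms of degree at most two. The proof uses a weak noise expansion and is given in Appendix \ref{app}. It does not show that the ideal is maximal.

\begin{thm}\label{thm:pert}
Let $n\ge2$, and let $b_0$ be a confining drift of degree $d\ge3$. Let $\mathcal Q$ be the space of real polynomial vector fields of degree at most two. For Lebesgue-almost every $q\in\mathcal Q$, the stationary vector $X$ of $b=b_0+q$ satisfies:
\begin{itemize}
\item[(a)] $\PSO(X)=\LL_bA_n(\R)$;
\item[(b)] $\PSO(X_i)=\{0\}$ in $A_1(\R)$, for $i=1,\dots,n$.
\end{itemize}
\end{thm}

\section{Characterising the generator by its stationary law}

The next corollary applies to every confining drift of degree at least three with a generic leading part, and to almost every drift in Theorem \ref{thm:pert}. A function on $\R^n$ is called holonomic if the module it generates over the Weyl algebra has Bernstein dimension $n$.

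\begin{cor}\label{cor:char}
Let $n\ge2$, let $b$ be confining, and suppose that its stationary vector $X$ satisfies \eqref{eq:main}. Let $\LL'=\sum a'_{ij}\partial_i\partial_j+b'\cdot\nabla$ have real polynomial coefficients.
\begin{itemize}
\item[(a)] $X$ has no non-zero polynomial Stein operator of order less than two. Neither its density nor its characteristic function is holonomic.
\item[(b)] If $\E[\LL'f(X)]=0$ for all $f\in C_c^\infty(\mathcal U)$, for some non-empty open set $\mathcal U$, then $\LL'$ is a constant multiple of $\LL$.
\item[(c)] For each $m$ there is $k=k(b,m)$ with the following property. If the coefficients of $\LL'$ have degree at most $m$, and $\E[\LL'f(X)]=0$ for all polynomials $f$ of degree at most $k$, then $\LL'$ is a constant multiple of $\LL$.
\end{itemize}
\end{cor}

\begin{proof}
(a) Orders add under composition, which gives the first claim. The annihilator of the density is $A_n(\R)\LL^*$, so the density generates a module of dimension $2n-1>n$. The Fourier transform preserves this dimension.

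(b) The adjoint of $\LL'$ annihilates the density on $\mathcal U$, and hence on $\R^n$ by analyticity. By \eqref{eq:main}, $\LL'=\LL\circ r$, where $r$ has order zero and so is a polynomial. Applying both sides to the constant $1$ gives $\LL r=0$. Then $2\E|\nabla r(X)|^2=\E[\LL(r^2)(X)]=0$, so $r$ is constant.

(c) As $k$ grows, the operators that satisfy the hypothesis form a decreasing sequence of finite-dimensional spaces, which stabilises. An operator in the limit space satisfies the identity for all polynomials. By Remark \ref{rem:basic} and dominated convergence, it satisfies it for $f(x)=e^{\mathrm i\theta\cdot x}$. Fourier inversion extends it to $C_c^\infty(\R^n)$, and (b) applies.
\end{proof}

\begin{rem}
By (c), such a drift can be recovered from finitely many moments of $X$ by solving a linear system. The proof gives no bound on the number of moments.
\end{rem}

\appendix
\section{Further proofs}\label{app}

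We prove Theorem \ref{thm:pert} after two lemmas. Throughout, $B$ is the leading part of $b_0$, and $\E_q$ is the stationary expectation for $b=b_0+q$.

\begin{lem}\label{lem:analytic}
For every polynomial $f$, the map $q\mapsto\E_q[f(X)]$ is real analytic on $\mathcal Q$.
\end{lem}

\begin{proof}
Put $V=\delta|x|^{d+1}$, with $\delta>0$ so small that $B\cdot\nabla V\le-4|\nabla V|^2$. Then $\LL e^{3V}\le C-e^{3V}$, so $\E_q[e^{3V(X)}]<\infty$ by the usual Lyapunov estimate \cite[Section 2.3]{BKRS}.

Let $\mathcal H$ be the completion of $C_c^\infty(\R^n)$ for the norm $\|\psi\|_{\mathcal H}^2=\int(|\nabla\psi|^2+(1+|x|)^{2d}\psi^2)$. It embeds compactly in $L^2$. The operator $T_q=-e^{-V}\LL e^V$ is bounded from $\mathcal H$ to $\mathcal H^*$, and
\[
\langle T_q\psi,\psi\rangle=\int|\nabla\psi|^2+\int\big(\tfrac12\dv b-|\nabla V|^2-b\cdot\nabla V\big)\psi^2\ \ge\ c\|\psi\|_{\mathcal H}^2-C\|\psi\|_{L^2}^2
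\]
with $c>0$. So $T_q$ is Fredholm of index zero. The same is then true of
\[
\Phi_q:\mathcal H\times\R\to\mathcal H^*\times\R,\qquad\Phi_q(\psi,t)=\Big(T_q\psi+te^{-V},\ \int\psi e^{-V}\Big).
\]

Suppose that $\Phi_q(\psi,t)=(fe^{-V},0)$. Then $g=e^V\psi$ is smooth and $\LL g=t-f$. Interior elliptic estimates on balls of radius $(1+|x|)^{-d}$ show that $\psi$ and $\nabla\psi$ grow at most polynomially. Since $e^{3V(X)}$ is integrable, a cut-off gives $\E_q[\LL g(X)]=\E_q[\LL(g^2)(X)]=0$.

The first identity says that $t=\E_q[f(X)]$. If $f=0$, then $t=0$, and the second identity shows that $g$ is constant; the normalisation then gives $g=0$. Thus $\Phi_q$ is invertible. As it is affine in $q$, its inverse is analytic in $q$, and so is $t$.
\end{proof}

Let $K$ be a real matrix whose eigenvalues have positive real parts, and let $Q$ be a homogeneous quadratic vector field. Put $b_*(y)=-Ky+Q(y)+B(y)$. The operator $\theta\cdot K\nabla_\theta$ is invertible on the forms of each positive degree. Hence there is a unique $\Lambda_0\in\R[[\theta]]$, without constant or linear terms, such that
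\begin{equation}\label{eq:HJ}
\theta\cdot\theta+\theta\cdot b_*(\nabla\Lambda_0)=0 .
\end{equation}

\begin{lem}\label{lem:HJ}
For almost every such $(K,Q)$, the series $\partial_1\Lambda_0,\dots,\partial_{n-1}\Lambda_0$ are algebraically independent over $\R(\theta)$, and each series $(\partial_i\Lambda_0)(te_i)$, $1\le i\le n$, is transcendental over $\R(t)$.
\end{lem}

\begin{proof}
The assertions say that countably many finite families of monomials in these series and their variables are linearly independent. The relevant minors are rational in $K$ and polynomial in $(Q,B)$. So it suffices to find one pair $(K,Q)$ for each family.

The substitution $\Lambda_0(\theta)\mapsto\tau^{-2}\Lambda_0(\tau\theta)$ preserves independence, and it replaces $(K,Q,B)$ by $(K,\tau Q,\tau^{d-1}B)$. Independence at $(K,Q,0)$ persists at $(K,Q,\tau^{d-1}B)$ for small $\tau$, and so it holds at $(K,Q/\tau,B)$. We may therefore take $B=0$.

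Let $K=\mathrm{diag}(\mu_1,\dots,\mu_{n-1},1)$, with the $\mu_j$ positive and algebraically independent over $\Q$. Let $Q(y)=(y_1^2+\dots+y_{n-1}^2)e_n$. Then
\[
\Lambda_0=\tfrac12\theta_n^2+\tfrac12\sum_{j<n}F_j(\theta_n)\theta_j^2,\qquad\text{where}\quad\mu_jF_j+\tfrac12tF_j'=1+tF_j^2 .
\]
The coefficients of $F_j=\sum_{m\ge0}c_mt^m$ satisfy
\[
(\mu_j+m/2)\,c_m=\mathbf 1_{m=0}+\sum_{k+l=m-1}c_kc_l.
\]
At $\mu_j=-m/2$, the coefficients $c_0,\dots,c_{m-1}$ are finite and negative, so $c_m$ has a pole. Lemma \ref{lem:eis} now gives the first assertion.

For the unit vector $v=(3e_1+4e_n)/5$, the series $\frac{d}{dt}\Lambda_0(tv)$ likewise has infinitely many poles in $\mu_1$. Rotating the example so that $v$ becomes $e_i$ gives the second assertion.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:pert}.}
\emph{Step 1: reduction to minors.} Since $\LL$ is monic of order two in $\partial_1$, every $S\in A_n(\R)$ can be written as $\LL T+S_0$, where $S_0$ has order at most one in $\partial_1$. For (a), it is therefore enough to show that the functionals
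\begin{equation}\label{eq:functionals}
f\mapsto\E_q[X^\alpha\partial^\beta f(X)],\qquad\beta_1\le1,
\end{equation}
are linearly independent on polynomials. For (b), we need the independence of all the functionals $f\mapsto\E_q[X_i^kf^{(l)}(X_i)]$ on univariate polynomials.

Fix a finite subfamily in either case. By Lemma \ref{lem:analytic}, the maximal minors of its matrix of values on monomials are analytic in $q$. If one of them is not identically zero, the subfamily is independent for almost every $q$. There are only countably many subfamilies. So we suppose that one of them is dependent for every $q$, and we seek a contradiction.

\medskip
\emph{Step 2: a weak noise limit.} Let $b_{0,k}$ be the part of $b_0$ of degree $k$. For $h\in(0,1]$, choose $q$ so that the part of $b$ of degree at most two is $-h^{1-d}Kx+h^{2-d}Q(x)$. Then $Y=hX$ is stationary for the generator
\[
\eps\Delta+\tilde b\cdot\nabla,\qquad\eps=h^{d+1},\qquad\tilde b(y)=-Ky+Q(y)+\sum_{k=3}^dh^{d-k}b_{0,k}(y).
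\]
At $h=0$ we have $\tilde b=b_*$. If $Q$ is bounded and the symmetric part of $K$ is large enough, then $y\cdot\tilde b(y)\le-|y|^2$ for all $y$ and all $h\in[0,1]$. We fix such a pair $(K,Q)$ for which Lemma \ref{lem:HJ} also holds. Applying the generator to $|y|^{2k}$ gives $\E|Y|^{2k}=O(\eps^k)$. In particular, $\E[Y^\gamma]=O(h^{|\gamma|})$.

\medskip
\emph{Step 3: a formal expectation.} For $\Lambda=\sum_{j\ge0}h^j\Lambda_j\in\R[[\theta,h]]$ with $\Lambda(0,h)=0$, the operators $D_i=\eps\partial_{\theta_i}+\partial_{\theta_i}\Lambda$ commute. We choose $\Lambda$ so that
\begin{equation}\label{eq:formal}
\theta\cdot\theta+\theta\cdot\tilde b(D)1=0 .
\end{equation}
At order $h^0$, this is \eqref{eq:HJ}. At order $h^j$, it equates $\theta\cdot b_*'(\nabla\Lambda_0)\nabla\Lambda_j$ with a known series that vanishes at $\theta=0$. This can be solved degree by degree, because $\theta\cdot K\nabla_\theta$ is invertible.

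For a polynomial $f$, put $\widehat\E[f]=(f(D)1)|_{\theta=0}\in\R[[h]]$. Then $\widehat\E[e^{\theta\cdot y/\eps}]=e^{\Lambda/\eps}$ in $\R((h))[[\theta]]$, and more generally
\begin{equation}\label{eq:laplace}
\widehat\E\big[y^\alpha(\eps\partial_y)^\beta e^{\theta\cdot y/\eps}\big]=e^{\Lambda/\eps}\,\theta^\beta D^\alpha1 .
\end{equation}
By \eqref{eq:formal}, $\widehat\E[\eps\Delta f+\tilde b\cdot\nabla f]=0$ for all polynomials $f$. Moreover, $\widehat\E[y^\gamma]=O(h^{|\gamma|})$ by the moment--cumulant formula. Indeed, the cumulants of order one are $O(h)$, and those of order $k\ge2$ are $O(\eps^{k-1})$.

We claim that $\widehat\E[y^\gamma]$ is the asymptotic expansion of $\E[Y^\gamma]$ as $h\to0$. The operator $Ky\cdot\nabla$ is invertible on forms of degree $m\ge1$. So stationarity expresses each moment of degree $m$ as an $\R[h]$-linear combination of higher moments and of $\eps$ times moments of degree $m-2$. The same formulas hold for $\E$ and for $\widehat\E$.

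Give $\eps^j$ times a moment of degree $m$ the weight $2j+m$; in both cases such a term is $O(h^{2j+m})$. Each substitution either raises the weight, or keeps it and lowers $m$. For any $k$, finitely many substitutions therefore write $\E[Y^\gamma]$ and $\widehat\E[y^\gamma]$ as the same polynomial in $h$, plus $O(h^k)$. This proves the claim.

\medskip
\emph{Step 4: the contradiction.} Suppose first that the dependent subfamily is taken from \eqref{eq:functionals}. After rescaling, its maximal minors vanish for every $h\in(0,1]$, and so their asymptotic expansions vanish. The corresponding functionals $f\mapsto\widehat\E[y^\alpha(\eps\partial)^\beta f]$ thus satisfy a linear relation over $\R((h))$. Normalise its coefficients $c_{\alpha\beta}(h)$ so that they lie in $\R[[h]]$ and do not all vanish at $0$.

By \eqref{eq:laplace}, $\sum c_{\alpha\beta}(h)\theta^\beta D^\alpha1=0$. Setting $h=0$ gives
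\[
P(\nabla\Lambda_0,\theta)=0,\qquad\text{where }P(y,\theta)=\sum c_{\alpha\beta}(0)y^\alpha\theta^\beta\ne0 .
\]
The polynomial $\theta\cdot\theta+\theta\cdot b_*(y)$ is irreducible, as in the proof of Theorem \ref{thm:main}, since $K$ is invertible. It does not divide $P$, whose degree in $\theta_1$ is at most one. Both polynomials vanish at $(\nabla\Lambda_0,\theta)$. Hence $\R(\theta,\nabla\Lambda_0)$ has transcendence degree at most $2n-2$ over $\R$, contrary to Lemma \ref{lem:HJ}. This proves (a).

For (b), the same argument with $\theta=te_i$ gives a non-zero polynomial relation between $t$ and $(\partial_i\Lambda_0)(te_i)$. This again contradicts Lemma \ref{lem:HJ}. \hfill$\Box$

\begin{thebibliography}{GDVM19}

\bibitem[AGG22]{AGG}
\textsc{Azmoodeh, E., Gasbarra, D., Gaunt, R. E.} (2022)
Polynomial Stein operators: a noncommutative algebra perspective. arXiv:2212.07321.

\bibitem[Bar90]{Barbour}
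\textsc{Barbour, A. D.} (1990)
Stein's method for diffusion approximations. \emph{Probab. Th. Rel. Fields} \textbf{84}, 297--322.

\bibitem[BL88]{BL}
\textsc{Bernstein, J., Lunts, V.} (1988)
On nonholonomic irreducible $D$-modules. \emph{Invent. Math.} \textbf{94}, 223--243.

\bibitem[BKRS15]{BKRS}
\textsc{Bogachev, V. I., Krylov, N. V., R\"ockner, M., Shaposhnikov, S. V.} (2015)
\emph{Fokker--Planck--Kolmogorov Equations.} American Mathematical Society.

\bibitem[Bot70]{Bott}
\textsc{Bott, R.} (1970)
On a topological obstruction to integrability. \emph{Proc. Sympos. Pure Math.} \textbf{16}, 127--131.

\bibitem[Cou99]{Coutinho}
\textsc{Coutinho, S. C.} (1999)
$d$-simple rings and simple $\mathcal D$-modules. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{125}, 405--415.

\bibitem[DH+22]{Dettling}
\textsc{Dettling, P., Homs, R., Am\'endola, C., Drton, M., Hansen, N. R.} (2022)
Identifiability in continuous Lyapunov models. arXiv:2209.03835.

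\bibitem[Gab81]{Gabber}
\textsc{Gabber, O.} (1981)
The integrability of the characteristic variety. \emph{Amer. J. Math.} \textbf{103}, 445--468.

\bibitem[GDVM19]{GDVM}
\textsc{Gorham, J., Duncan, A. B., Vollmer, S. J., Mackey, L.} (2019)
Measuring sample quality with diffusions. \emph{Ann. Appl. Probab.} \textbf{29}, 2884--2928.

\bibitem[G\"ot91]{Gotze}
\textsc{G\"otze, F.} (1991)
On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} \textbf{19}, 724--739.

\bibitem[GT84]{GT}
\textsc{Graham, R., T\'el, T.} (1984)
On the weak-noise limit of Fokker--Planck models. \emph{J. Stat. Phys.} \textbf{35}, 729--748.

\bibitem[HTT08]{HTT}
\textsc{Hotta, R., Takeuchi, K., Tanisaki, T.} (2008)
\emph{$D$-Modules, Perverse Sheaves, and Representation Theory.} Birkh\"auser.

\bibitem[Laz04]{Laz}
\textsc{Lazarsfeld, R.} (2004)
\emph{Positivity in Algebraic Geometry I.} Springer.

\bibitem[LT26]{LT}
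\textsc{Lee, H., Trutnau, G.} (2026)
Weighted Helmholtz--Hodge decompositions, Lyapunov functions, and invariant measures. arXiv:2605.25715.

\bibitem[LL25]{LiuLiu}
\textsc{Liu, H., Liu, Z.} (2025)
Inversions of stochastic processes from ergodic measures of nonlinear SDEs. arXiv:2512.01307.

\bibitem[Lun89]{Lunts}
\textsc{Lunts, V.} (1989)
Algebraic varieties preserved by generic flows. \emph{Duke Math. J.} \textbf{58}, 161--170.

\bibitem[Per12]{Pereira}
\textsc{Pereira, J. V.} (2012)
The characteristic variety of a generic foliation. \emph{J. Eur. Math. Soc.} \textbf{14}, 307--319.

\bibitem[SD26a]{SD1}
\textsc{Schwank, R., Drton, M.} (2026)
Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

\bibitem[SD26b]{SD2}
\textsc{Schwank, R., Drton, M.} (2026)
Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288.

\bibitem[Sta85]{Stafford}
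\textsc{Stafford, J. T.} (1985)
Non-holonomic modules over Weyl algebras and enveloping algebras. \emph{Invent. Math.} \textbf{79}, 619--638.

\bibitem[Ste72]{Stein}
\textsc{Stein, C.} (1972)
A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.\ 2, 583--602.

\end{thebibliography}
\end{document}
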